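# A Tight Fixed-Parameter Approximation Algorithm for the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the metric capacitated facility location problem (CFLP) with unit demands and arbitrary hard capacities. For every fixed $\epsilon>0$, we give a deterministic algorithm with running time $2^{O(k^4)}N^{O(1)}$, where $N$ is the input length. Its solution costs at most $\alpha^*+\epsilon$ times as much as the best solution with at most $k$ facilities. Here $\alpha^*\approx1.463$ is the approximation threshold of the *uncapacitated* problem. In the same time we approximate capacitated $k$-median within $1+2/e+\epsilon$ and capacitated $k$-means within $1+8/e+\epsilon$, exceeding neither the capacities nor the number $k$. The best previous fixed-parameter ratios for these two problems were $3+\epsilon$ and $9+\epsilon$. Under Gap-ETH, all three new ratios are optimal for fixed-parameter algorithms, even without capacities. Our method selects facilities whose clusters overlap as independent random sets would. Clients can then be exchanged among all clusters at once while every cluster keeps its size.

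**Key words:** capacitated facility location, capacitated $k$-median, fixed-parameter approximation.

## 1 Introduction

An instance of the CFLP consists of a set $\mathcal D$ of $n$ clients, a set $\mathcal F$ of $m$ candidate facilities, and a metric $c$ on $\mathcal D\cup\mathcal F$. Facility $i$ can be opened once, at cost $f_i\ge0$, and can then serve at most $u_i$ clients. Serving client $j$ from facility $i$ costs $c_{ij}$. The aim is to serve every client at minimum total cost. Clients have unit demands and may share a location, so splittable integer demands written in unary are included.

In *capacitated $k$-median* there are no opening costs, but at most $k$ facilities may be opened. *Capacitated $k$-means* is the same problem with service costs $c_{ij}^2$. We treat all three together by allowing service costs $c_{ij}^p$ for a fixed integer $p\ge1$.

Constant ratios for the CFLP were first obtained by local search, by Korupolu, Plaxton and Rajaraman (2000) for uniform capacities and by Pál, Tardos and Wexler (2001) in general. Zhang, Chen and Ye (2005) reached $3+2\sqrt2+\epsilon$ with a multi-exchange operation, and Bansal, Garg and Gupta (2012) reached $5+\epsilon$. An, Singh and Svensson (2017) gave an LP-based algorithm. The known lower bound is inherited from the uncapacitated problem (UFLP). It is the root $\alpha^*\approx1.463$ of $\alpha=1+2e^{-\alpha}$, due to Guha and Khuller (1999). For the UFLP this bound has recently been attained (OpenAI 2026; Hajiaghayi, Mahdian and Mirrokni 2026). Zhang, Chen and Ye asked whether the CFLP has a larger lower bound, and how well $k$-median can be approximated when capacities are present. Both questions ask what capacities cost in approximability.

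This comparison has also been studied for fixed-parameter tractable (FPT) algorithms, which run in time $g(k)N^{O(1)}$ for some function $g$. Without capacities, Cohen-Addad, Gupta, Kumar, Lee and Li (2019) obtained $1+2/e+\epsilon$ for $k$-median and $1+8/e+\epsilon$ for $k$-means. They proved these ratios optimal under the Gap Exponential Time Hypothesis (Gap-ETH). With capacities, Adamczyk et al. (2019) obtained $7+\epsilon$ for $k$-median. Cohen-Addad and Li (2019) improved this to $3+\epsilon$, obtained $9+\epsilon$ for $k$-means, and left the remaining gap open. Dabas, Gupta and Inamdar (2023) observed that the ratio $3+\epsilon$ extends to opening costs. For polynomial-time algorithms that slightly violate the constraints, see Dai and Li (2026).

We show that, for FPT algorithms, capacities cost nothing in the approximation ratio. For fixed $\epsilon>0$, in time $2^{O(k^4)}N^{O(1)}$ we obtain the ratios $1+2/e+\epsilon$ for capacitated $k$-median and $1+8/e+\epsilon$ for capacitated $k$-means. For the CFLP we obtain $\alpha^*+\epsilon$, measured against the best solution with at most $k$ facilities. Each ratio is optimal under Gap-ETH. We do not settle the corresponding questions for polynomial time.

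The obstacle is the following. The uncapacitated algorithm serves a $1-1/e$ fraction of the clients at their optimal distance, and sends each remaining client to a substitute for its optimal facility, at three times that distance. Under capacities, the substitute may already be full of clients taken from other clusters. Earlier capacitated analyses keep the optimal clusters intact, and therefore pay the factor 3 for everyone.

We let the clusters trade clients instead. Suppose that the new clusters claimed clients independently, with probabilities summing to one for each client. A fair rule for resolving competing claims would then free exactly the room needed for the unclaimed clients. We enforce this behavior deterministically, one facility at a time, through linear constraints built from a *forecast* of the optimal assignment. If the optimal solution satisfies the constraints, we can choose facilities that satisfy them and have at least the optimal capacities. If it violates one, that constraint improves the forecast, and this can happen only $O(k^2)$ times.

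Several ingredients are known. The use of leaders, and the preference for the largest capacity among the candidates, come from the two papers of Cohen-Addad et al. cited above. The fair rule is due to Feige and Vondrák (2006). Improving the forecast is an energy-increment argument in the style of Frieze and Kannan (1999) and of Trevisan, Tulsiani and Vadhan (2009).

Section 2 describes the algorithm and Section 3 proves its guarantee. Section 4 gives the matching lower bound, and Section 5 discusses extensions and open questions.

## 2 The algorithm

For $S\subseteq\mathcal F$, let $C_f(S)=\sum_{i\in S}f_i$. Let $C_s(S)$ be the minimum service cost of an assignment to $S$ that respects the capacities. This is a transportation problem with integer capacities, so every fractional assignment that respects the capacities gives an upper bound on $C_s(S)$.

Fix $\epsilon\in(0,1/2]$ with $1/\epsilon$ an integer. Constants hidden in cost estimates depend only on $p$. Those in running times may also depend on $\epsilon$.

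The algorithm produces a list of sets of facilities. We compare the list with an arbitrary feasible *benchmark* $S^*=\{o_1,\dots,o_k\}$. Smaller benchmarks are covered by also running the algorithm with every smaller value of $k$. Let $\sigma:\mathcal D\to[k]$ be an optimal assignment to $S^*$, and put
$$c_j=c(j,o_{\sigma(j)}),\qquad C^*=\sum_jc_j^p,\qquad n_t=|\sigma^{-1}(t)|.$$

Uncapacitated $k$-clustering with costs $c^p$ has a polynomial-time $\alpha$-approximation, for a constant $\alpha\ge1$ depending only on $p$ (Arya et al. 2004; Gupta and Tangwongsan 2008). We use it to find a set $B$ of at most $k$ *hubs*. Let $b(j)$ be a hub nearest to $j$, and let $\delta_j=c(j,b(j))$. Then
$$\Gamma:=\sum_j\delta_j^p\le\alpha C^*. \tag{1}$$

We now guess some coarse information about the benchmark. To guess means to try all possibilities, and the analysis follows the correct one.

**Distances.** Guess $\Lambda=\max_jc_j$ and put $\tau=\epsilon\Lambda/n$. Then $n\tau^p\le\epsilon C^*$. Form a grid from $\infty$ and the $O(\log n)$ values $\tau(1+\epsilon)^i$, $i\geq 0$, needed to reach $(1+\alpha n)\Lambda$. Rounding a number $y\le(1+\alpha n)\Lambda$ up to the grid gives at most $(1+\epsilon)y+\tau$.

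For $t\in[k]$ and $b\in B$, guess the value $D_{tb}$ of $c(o_t,b)$ rounded up. By (1), $\delta_j\le\alpha n\Lambda$. Hence
$$D_j:=D_{\sigma(j),b(j)}\le(1+\epsilon)(c_j+\delta_j)+\tau. \tag{2}$$

**A scale.** For $M\in\{2,4,\dots,2^{1/\epsilon}\}$, define
$$J_t=\{j:\delta_j>0,\ D_{t,b(j)}\le M\delta_j\},\qquad J=\bigcup_tJ_t,\qquad w_j=((M+1)\delta_j)^p.$$
Call client $j$ *near* if $j\in J_{\sigma(j)}$, and *remote* otherwise.

**Lemma 1.** *For some $M$ in this range, $\sum_{j\text{ remote}}w_j=O(\epsilon)C^*$.*

*Proof.* A remote client with $w_j>0$ satisfies $M\delta_j<D_j$. For a fixed $j$, the sum of $(M\delta_j)^p$ over the values of $M$ satisfying this inequality is at most $2D_j^p$. By (1) and (2), $\sum_jD_j^p=O(C^*)$. Average over the $1/\epsilon$ values of $M$, and use $w_j\le(2M\delta_j)^p$. ∎

Guess such an $M$, and put
$$W=(M+1)^p\Gamma,\qquad \eta=\frac{\epsilon}{k(M+1)^p}.$$
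Thus $k\eta W=\epsilon\Gamma=O(\epsilon)C^*$.

**Leaders.** Suppose that $\Gamma>0$. For each facility $i$, let $R(i)$ be the least radius such that the clients within distance $R(i)$ of $i$ have total weight $\sum\delta_j^p\ge\eta\Gamma$. By averaging, for any collection of these balls, some client lies in at least an $\eta$ fraction of them. Choosing such clients repeatedly gives a set of $O(\eta^{-1}\log(2m))$ clients that meets all $m$ balls.

From this set, guess for each $t$ a *leader* $l_t$ with $c(o_t,l_t)\le R(o_t)$. Also guess the value $D'_t$ of $c(o_t,l_t)$ rounded up. If $\Gamma=0$, then $J$ is empty; we choose the leaders arbitrarily, and all sums over $J$ below vanish.

**Opening costs and colors.** Guess $f_{\max}=\max_tf_{o_t}$. For each $t$, guess the least multiple $\hat f_t$ of $\epsilon f_{\max}/k$ with $\hat f_t\ge f_{o_t}$. Then $\sum_t\hat f_t\le(1+\epsilon)C_f(S^*)$.

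Finally, guess a coloring $\chi:\mathcal F\to[k]$ with $\chi(o_t)=t$ for all $t$. Naor, Schulman and Srinivasan (1995) construct a family of $2^{O(k)}\log(2m)$ colorings such that every $k$-subset receives distinct colors under some member. We try each member with each permutation of the colors.

The *candidates* for cluster $t$ are
$$F_t=\{i:\ \chi(i)=t,\ \ f_i\le\hat f_t,\ \ c(i,l_t)\le D'_t,\ \ c(i,b)\le D_{tb}\text{ for all }b\in B\}.$$
These sets are disjoint, and $o_t\in F_t$. If $i\in F_t$ and $j\in J_t$, then $c_{ij}^p\le w_j$. So for such $i$ and $j$ the numbers
$$a_{ij}=\frac{c_{ij}^p}{w_j},\qquad \bar a_{tj}=\max_{i\in F_t}a_{ij},\qquad \beta_{tj}=\frac{D_{t,b(j)}^p}{w_j}$$
lie in $[0,1]$. We set them to zero for $j\notin J_t$.

**Signatures and forecasts.** A *signature* for cluster $t$ is a pair $v_t=(s_t,h_t)$ of vectors indexed by $J$. Both vanish outside $J_t$, and $0\le h_{tj}\le s_{tj}\le1$. We think of $s_{tj}$ as the fraction of client $j$ that the cluster claims, and of $h_{tj}$ as the normalized cost of that claim.

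A *forecast* is a tuple $r=(r_1,\dots,r_k)$ of signatures $r_t=(q_t,g_t)$ such that $\sum_tq_{tj}=1$ for every $j\in J$. The forecasts form a product of polytopes, one for each client. Inner products and norms give weight $\mu_j=w_j/W$ to all coordinates of client $j$. Note that $\sum_j\mu_j\le1$.

The benchmark determines a forecast $v^*$, which the algorithm does not know. Put $\sigma'(j)=\sigma(j)$ for near $j$. For remote $j\in J$, let $\sigma'(j)$ be any $t$ with $j\in J_t$. Then $v_t^*=(s_t^*,h_t^*)$ is defined by
$$s^*_{tj}=\mathbf 1[\sigma'(j)=t],\qquad h^*_{tj}=a_{o_tj}\,s^*_{tj}.$$

Competing claims are resolved by the following form of the rule of Feige and Vondrák. Let $\theta=1-(1-1/k)^k\ge1-1/e$.

**Lemma 2.** *Let $q$ be a probability vector on $[k]$. Let $A\subseteq[k]$ contain each $t$ independently with probability $q_t$. There are numbers $\rho(A,t)\ge0$, for $t\in A$, such that*
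$$\sum_{t\in A}\rho(A,t)\le1\ \text{ for every }A,\qquad \sum_{A\ni t}\Pr[A]\,\rho(A,t)=\theta q_t\ \text{ for every }t.$$

*Proof.* Give each set $A$ the supply $\Pr[A]$ and each $t$ the demand $\theta q_t$. Allow $A$ to supply its own elements. For $T\subseteq[k]$, the arithmetic–geometric mean inequality and concavity give
$$\Pr[A\cap T\ne\emptyset]\ge1-(1-q(T)/k)^k\ge\theta\, q(T).$$
By the max-flow min-cut theorem, all demands can be met. Let $\rho(A,t)$ be the fraction of the supply of $A$ sent to $t$, taken as zero when $\Pr[A]=0$. ∎

Fix a forecast $r$. For each $j\in J$, compute numbers $\rho_j$ by applying Lemma 2 to $(q_{tj})_t$. For any tuple $v$ of signatures, define
$$\pi_{tj}=\sum_{A\ni t}\rho_j(A,t)\prod_{t'\in A\setminus\{t\}}s_{t'j}\prod_{t'\notin A}(1-s_{t'j}),$$
$$z_j=1-\sum_ts_{tj}\pi_{tj},\qquad x_{tj}=s_{tj}\pi_{tj}+q_{tj}z_j .$$
Thus cluster $t$ is granted the fraction $\pi_{tj}$ of its claim, and the remainder $z_j$ of the client is divided according to the forecast. All these numbers lie in $[0,1]$. Moreover, $\sum_tx_{tj}=1$, and $x_{tj}=0$ for $j\notin J_t$.

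We control the cost of $x$ by a function $\Phi_0$. We control its loads by functions $\Phi_\xi$, one for each $\xi:[k]\times B\to\{-1,1\}$. Each function has a linear counterpart:
$$\Phi_0(v)=\sum_{j,t}\mu_j\big(h_{tj}\pi_{tj}+\bar a_{tj}q_{tj}z_j\big),\qquad L_0(v)=\sum_{j,t}\mu_j\big(\theta h_{tj}+(1-\theta)\bar a_{tj}s_{tj}\big),$$
$$\Phi_\xi(v)=\sum_{j,t}\mu_j\,\xi(t,b(j))\,\beta_{tj}x_{tj},\qquad L_\xi(v)=\sum_{j,t}\mu_j\,\xi(t,b(j))\,\beta_{tj}s_{tj}.$$

**Lemma 3.** *Let $(\Phi,L)$ be any of these pairs.*

*(i) $\Phi(r)=L(r)$.*

*(ii) When all signatures except $v_t$ are fixed, each of $\Phi$ and $L$ has the form $\mathrm{const}+\langle\psi,v_t\rangle$. The two coordinates of $\psi$ at any client have absolute values summing to at most $2$. In particular, $\|\psi\|^2\le4$.*

*Proof.* At $v=r$, Lemma 2 gives $q_{tj}\pi_{tj}=\theta q_{tj}$. Hence $z_j=1-\theta$ and $x_{tj}=q_{tj}$. Since $0\le g_{tj}\le q_{tj}$, we also have $g_{tj}\pi_{tj}=\theta g_{tj}$. This proves (i).

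The number $\pi_{tj}$ does not depend on $v_t$. The numbers $z_j$ and $\pi_{t'j}$, for $t'\ne t$, are affine in $s_{tj}$. So the functions are affine in $v_t$.

Apart from the factor $\mu_j$, the contribution of client $j$ to $\Phi_0$ lies in $[0,1]$ for every tuple of signatures. Comparing $(s_{tj},h_{tj})=(0,0)$ with $(1,0)$ shows that the coefficient of $s_{tj}$ lies in $[-1,1]$. The coefficient of $h_{tj}$ is $\pi_{tj}\in[0,1]$. The contribution of $j$ to $\Phi_\xi$ lies in $[-1,1]$ and does not involve $h_{tj}$, so its one coefficient lies in $[-2,2]$. The bounds for $L$ are immediate. ∎

We call $\psi$ the *gradient in block $t$*. Put $Q=\lceil32k/\eta^2\rceil$. The algorithm uses two operations, and a *test* is a pair $(t,\psi)$ recorded by the first.

- **pass**$(r)$: For every $L$ and $t$, record $(t,-\psi)$, where $\psi$ is the gradient of $L$ in block $t$. Then perform the following stages for $t=1,\dots,k$.

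  1. For every $\Phi$, compute its gradient $\psi$ in block $t$ at $(v_1,\dots,v_{t-1},\,\cdot\,,r_{t+1},\dots,r_k)$, and record $(t,\psi)$.
  2. Call $i\in F_t$ *eligible* if some $s\in[0,1]^{J_t}$ satisfies
  $$\big\langle\psi,\ (s,(a_{ij}s_j)_j)-r_t\big\rangle\le\eta \tag{3}$$
  for all gradients computed in step 1. This is a linear feasibility problem. If no candidate is eligible, end the pass.
  3. Let $i_t$ be an eligible candidate of maximum capacity. Round its vector $s$ down to multiples of $1/Q$, and put $v_t=(s,(a_{i_tj}s_j)_j)$.

  If all stages are completed, add $\{i_1,\dots,i_k\}$ to the list.

- **update**$(r,t,\psi)$: Add $(\eta/4)\psi$ to block $t$ of $r$, and project the result onto the set of forecasts. The projection is a convex quadratic program in at most $2k$ variables for each client. Then round every $q_{tj}$ up or down to a multiple of $1/Q$, preserving the sum for each client, and round every $g_{tj}$ down. The result is a forecast.

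For every choice of the guesses, the algorithm builds a search tree of depth $\lceil32/\eta^2\rceil$. The root is any forecast with coordinates in $\{0,1\}$. At each node $r$ it runs **pass**$(r)$, and creates the child **update**$(r,t,\psi)$ for every recorded test.

A pass records at most $2k(1+2^{k^2})$ tests, and the depth is $O(k^2)$. So each tree has $2^{O(k^4)}$ nodes. The rounding to multiples of $1/Q$ keeps the numbers short, and each node takes time $2^{O(k^2)}N^{O(1)}$.

There are $N^{O(1)}(k\log N)^{O(k^2)}$ choices of the guesses. The inequality $y^z\le2^{z^2+(\log_2y)^2}$ bounds this number by $2^{O(k^4)}N^{O(1)}$. We have proved the following.

**Theorem 1.** *For fixed $p$ and $\epsilon$, the algorithm runs in time $2^{O(k^4)}N^{O(1)}$.*

## 3 Analysis of the algorithm

Consider the tree built for the correct guesses. Call a node $r$ *accurate* if every test $(t,\psi)$ recorded there satisfies
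$$\langle\psi,v_t^*-r_t\rangle\le\eta .$$

**Lemma 4.** *The tree contains an accurate node.*

*Proof.* Suppose that $r$ is not accurate, and take a violated test $(t,\psi)$. Adding $(\eta/4)\psi$ to block $t$ changes $\|r-v^*\|^2$ by
$$-\frac\eta2\langle\psi,v_t^*-r_t\rangle+\frac{\eta^2}{16}\|\psi\|^2<-\frac{\eta^2}4 .$$
The projection does not increase this distance, because $v^*$ is a forecast. The rounding moves each of the $2k$ coordinates of a client by at most $1/Q$ within $[0,1]$. It therefore adds at most $4k/Q\le\eta^2/8$ to the squared distance.

So some child reduces $\|r-v^*\|^2$ by more than $\eta^2/8$. At the root this quantity is at most 4, since each client contributes at most $2\mu_j$ in the first coordinates and at most $2\mu_j$ in the second. Hence an accurate node is reached within the depth of the tree. ∎

From now on, $r$ is an accurate node.

**Lemma 5.** *The pass at $r$ completes all its stages, and $u_{i_t}\ge n_t$ for every $t$. Its signatures $v=(v_1,\dots,v_k)$ satisfy*
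$$\Phi(v)\le L(v^*)+3k\eta\qquad\text{for every pair }(\Phi,L). \tag{4}$$

*Proof.* At stage $t$, accuracy says that $o_t$ satisfies (3) with $s=s_t^*$. So $o_t$ is eligible, and $u_{i_t}\ge u_{o_t}\ge n_t$.

By Lemma 3(ii), rounding $s$ changes the left side of (3) by at most $2/Q\le\eta$. Replacing $r_t$ by $v_t$ at stage $t$ therefore increases $\Phi$ by at most $2\eta$. Summing over the stages and using Lemma 3(i),
$$\Phi(v)\le\Phi(r)+2k\eta=L(r)+2k\eta .$$
The $k$ tests recorded for $L$ give $L(r)\le L(v^*)+k\eta$. ∎

Let $S=\{i_1,\dots,i_k\}$. We first define a *provisional assignment* to $S$, which may violate the capacities. A near client $j$ sends the fraction $x_{tj}$, evaluated at $v$, to $i_t$. A remote client $j$ is sent entirely to $i_{\sigma(j)}$. This assignment is used only in the analysis.

We will use the following consequence of Minkowski's inequality, for sums with any nonnegative weights. If $y,y'\ge0$, $\sum y^p=O(C^*)$ and $\sum y'^p=O(\epsilon)C^*$, then
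$$\sum(y+y')^p\le\sum y^p+O(\epsilon^{1/p})C^*. \tag{5}$$

**Lemma 6.** *The provisional assignment costs at most $\big(1+(3^p-1)/e+O(\epsilon^{1/p})\big)C^*$.*

*Proof.* We have $h_{tj}=a_{i_tj}s_{tj}$ and $a_{i_tj}\le\bar a_{tj}$. So the near clients cost at most $W\Phi_0(v)$. By (4), this is at most $WL_0(v^*)+O(\epsilon)C^*$.

In $WL_0(v^*)$, a client $j\in J$ with $\sigma'(j)=t$ contributes
$$w_j\big(\theta a_{o_tj}+(1-\theta)\bar a_{tj}\big)\le w_j .$$
We distinguish three cases.

*Case 1. The client is remote.* By Lemma 1, these clients contribute $O(\epsilon)C^*$ in total.

*Case 2. The client is near and $c_j<R(o_t)$.* By the definition of $R(o_t)$, the sum of $w_j$ over these clients is less than $\eta W$ for each $t$. Their total contribution is at most $k\eta W=O(\epsilon)C^*$.

*Case 3. The client is near and $c_j\ge R(o_t)$.* Then $c(o_t,l_t)\le c_j\le\Lambda$, so $D'_t\le(1+\epsilon)c_j+\tau$. Every $i\in F_t$ satisfies
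$$c_{ij}\le c_j+c(o_t,l_t)+D'_t\le(3+\epsilon)c_j+\tau .$$
The contribution is therefore at most $\theta c_j^p+(1-\theta)\big((3+\epsilon)c_j+\tau\big)^p$.

By (5) and $1-\theta\le1/e$, the near clients cost at most
$$\Big(1+\frac{3^p-1}{e}\Big)\sum_{j\text{ near}}c_j^p+O(\epsilon^{1/p})C^* .$$

It remains to bound the cost of the remote clients. By (2), a remote client $j$ travels at most
$$\delta_j+D_j\le c_j+(\epsilon c_j+3\delta_j+\tau).$$
Lemma 1 gives $\sum_{j\text{ remote}}\delta_j^p=O(\epsilon)C^*$. By (5), the remote clients cost at most $\sum_{j\text{ remote}}c_j^p+O(\epsilon^{1/p})C^*$. ∎

A small error in the loads would not be enough by itself, since the nearest spare capacity may be very far away. We need each excess to be balanced by a nearby shortage. For $t\in[k]$ and $b\in B$, let
$$E_{tb}=\sum_{j\text{ near},\ b(j)=b}(x_{tj}-s^*_{tj}).$$
The provisional load of $i_t$ is $n_t+\sum_bE_{tb}$, and $\sum_tE_{tb}=0$ for every hub $b$. If $E_{tb}\ne0$, then some $j\in J_t$ has hub $b$, so $D_{tb}$ is finite. Sums below omit the terms with $E_{tb}=0$.

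**Lemma 7.** $\sum_{t,b}|E_{tb}|\,D_{tb}^p=O(\epsilon)C^*$.

*Proof.* Choose $\xi(t,b)\in\{-1,1\}$ with $\xi(t,b)E_{tb}=|E_{tb}|$. The sum in question equals
$$\sum_{j\text{ near}}w_j\sum_t\xi(t,b(j))\,\beta_{tj}\,(x_{tj}-s^*_{tj}).$$
Extending the outer sum to all of $J$ gives $W\big(\Phi_\xi(v)-L_\xi(v^*)\big)$. By (4), this is at most $3k\eta W=O(\epsilon)C^*$. The extension changes the value by at most $2\sum_{j\text{ remote}}w_j$, which is $O(\epsilon)C^*$ by Lemma 1. ∎

**Theorem 2.** *Fix an integer $p\ge1$ and $\epsilon>0$. Given an instance with unit demands and an integer $k$, one can compute in time $2^{O(k^4)}N^{O(1)}$ a list of sets of at most $k$ facilities with the following property. For every feasible $S^*$ with $|S^*|\le k$, the list contains a feasible set $S$ with $|S|=|S^*|$ and*
$$C_f(S)\le(1+\epsilon)\,C_f(S^*),\qquad C_s(S)\le\Big(1+\frac{3^p-1}{e}+\epsilon\Big)C_s(S^*).$$

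*Proof.* Take the set $S$ found at an accurate node. Its members have distinct colors, and $C_f(S)\le\sum_t\hat f_t\le(1+\epsilon)C_f(S^*)$.

We correct the provisional assignment separately for each hub $b$. From every $i_t$ with $E_{tb}>0$, withdraw an amount $E_{tb}$ of the near clients with hub $b$. That much is present, by the definition of $E_{tb}$. Give an amount $-E_{t'b}$ of the withdrawn demand to every $i_{t'}$ with $E_{t'b}<0$. This is possible because $\sum_tE_{tb}=0$. Afterwards each $i_t$ has load exactly $n_t$, which is within its capacity by Lemma 5.

Each piece of demand moves at most once. A move from $i_t$ to $i_{t'}$ lengthens its trip by at most $D_{tb}+D_{t'b}$. The $p$th powers of these increases, weighted by the amounts moved, sum to at most
$$2^{p-1}\sum_{t,b}|E_{tb}|D_{tb}^p=O(\epsilon)C^*.$$
By Lemma 6 and (5), the corrected assignment costs at most $\big(1+(3^p-1)/e+O(\epsilon^{1/p})\big)C^*$. Running the algorithm with a suitably smaller $\epsilon$ completes the proof. ∎

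Computing $C_s$ for every listed set and returning the best one gives our first corollary.

**Corollary 1.** *For fixed $\epsilon>0$, capacitated $k$-median and capacitated $k$-means with unit demands can be approximated within $1+2/e+\epsilon$ and $1+8/e+\epsilon$, respectively, in time $2^{O(k^4)}N^{O(1)}$. No constraint is violated.*

For the CFLP we follow this with the greedy augmentation of Guha and Khuller (1999) and Charikar and Guha (1999). Given a feasible set $S$, let $\gamma_i=C_s(S)-C_s(S\cup\{i\})$. While some facility has $\gamma_i>f_i$, add such a facility with the largest ratio $\gamma_i/f_i$. We include the analysis to show that capacities do not affect it.

**Lemma 8.** *Let $S^*$ be feasible, and suppose that the initial set $S$ satisfies $C_s(S)\le C_s(S^*)+\Delta_0$ with $\Delta_0\geq 0$. For every $\lambda\ge0$, the final total cost is at most*
$$C_f(S)+\lambda\,C_f(S^*)+C_s(S^*)+e^{-\lambda}\Delta_0 .$$

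*Proof.* Write $F=C_f(S^*)$, and let $\Delta=C_s(S)-C_s(S^*)$ for the current set $S$.

Decompose the difference between optimal assignments for $S\cup S^*$ and for $S$ into alternating paths and cycles. The cycles, and the paths that add load to a facility of $S$, cannot reduce the cost, by optimality for $S$. The paths that end at one facility $i\in S^*\setminus S$ can be applied on their own. Hence $\sum_{i\in S^*\setminus S}\gamma_i\ge\Delta$.

If $F=0$, this shows that $\Delta\le0$ can be reached by adding only free facilities. The greedy rule adds those first, and the claim follows. So let $F>0$. Put $\Psi(y)=y$ for $y\le F$, and $\Psi(y)=F+F\ln(y/F)$ for $y>F$. This function is increasing and concave.

While $\Delta>F$, the chosen facility satisfies
$$f_i\le\gamma_iF/\Delta\le\Psi(\Delta)-\Psi(\Delta-\gamma_i).$$
So $C_f(S)+\Psi(\Delta)$ does not increase during these steps. Once $\Delta\le F$, we have $\Psi(\Delta)=\Delta$, and further steps only reduce the total cost. The final cost is thus at most the initial $C_f(S)$ plus $C_s(S^*)+\Psi(\Delta_0)$. Finally, the tangent to $\Psi$ at $Fe^\lambda$ gives $\Psi(\Delta_0)\le\lambda F+e^{-\lambda}\Delta_0$. ∎

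Apply greedy augmentation to every feasible set in the list of Theorem 2, with $p=1$, and return the cheapest result. Use Lemma 8 with $\lambda=\alpha^*-1$ and $\Delta_0=(2/e+\epsilon)C_s(S^*)$. The cost is at most
$$(\alpha^*+\epsilon)\,C_f(S^*)+(1+2e^{-\alpha^*}+\epsilon)\,C_s(S^*).$$
Since $1+2e^{-\alpha^*}=\alpha^*$, we obtain the following.

**Corollary 2.** *Fix $\epsilon>0$, and consider an instance of the CFLP with unit demands that has a feasible solution with at most $k$ facilities. In time $2^{O(k^4)}N^{O(1)}$ one can find a feasible solution whose cost is at most $\alpha^*+\epsilon$ times that of every such solution. The solution found may open more than $k$ facilities.*

## 4 A matching lower bound

For $k$-median and $k$-means, the following theorem is due to Cohen-Addad et al. (2019). We give a short proof that also covers facility location. It adapts the reductions of Feige (1998) and of Guha and Khuller (1999). Notation in this section is independent of Sections 2 and 3.

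**Theorem 3.** *Assuming Gap-ETH, no FPT algorithm improves any of the constants $1+2/e$, $1+8/e$ and $\alpha^*$ in Corollaries 1 and 2 by a fixed positive amount. This holds even when all capacities are infinite.*

*Proof.* Dinur and Manurangsi (2018) proved the following under Gap-ETH. Given a binary constraint system on a complete graph, no algorithm that is FPT in the number of variables can distinguish satisfiable systems from those in which at most half of the constraints can be satisfied.

The associated constraint–variable game is a biregular projection game, with value 1 in the first case and at most $3/4$ in the second. By Rao (2011), repeating such a game $\ell$ times in parallel gives value $2^{-\Omega(\ell)}$ in the second case, independently of the alphabets. So for every fixed $\omega>0$, no FPT algorithm distinguishes value 1 from value at most $\omega$ in biregular projection games with $k$ left vertices. Let $\Sigma$ be the right alphabet.

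Fix a prime $d$ and an integer $T$. Let $\mathcal H$ be a $T$-wise independent family of functions $\Sigma\to[d]$ of polynomial size. We construct an instance as follows.

- There is a facility for every pair consisting of a left vertex and one of its labels.
- There is a client for every tuple $(x,y_1,\dots,y_d,H)$, where $x$ is a right vertex, each $y_r$ is a neighbor of $x$, and $H\in\mathcal H$.
- Such a client is at distance 1 from a facility $(y_r,a)$ if $H$ maps the projection of $a$ onto $x$ to $r$. All other client–facility distances are 3.
- Two distinct clients, or two distinct facilities, are at distance 2.

These distances form a metric. Let $n$ be the number of clients. If the game has value 1, a satisfying labeling gives $k$ facilities that serve every client at distance 1.

Now suppose that the value is at most $\omega$, and open $\lambda k$ facilities, where $\lambda\le3$. Let $A_y$ be the set of labels opened at $y$, and choose a client uniformly at random. By biregularity, $Z=\sum_r|A_{y_r}|$ has mean $d\lambda$. Hence $\Pr[Z>T]\le3d/T$.

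Let $P$ be the probability that $A_{y_1}$ and $A_{y_2}$ both have size at most $T$ and have intersecting projections onto $x$. Label each left vertex by a random member of its set. Label each right vertex by projecting a random member of the set of a random neighbor. Where a set is empty, use any label. The expected value of this labeling is at least $P/T^2$, so $P\le T^2\omega$.

Suppose that $Z\le T$ and that the $d$ projections are disjoint. Then, over the choice of $H$, the client has no open facility at distance 1 with probability at least $(1-1/d)^Z$. By Jensen's inequality, the fraction of clients that pay distance 3 is therefore at least
$$(1-1/d)^{d\lambda}-3d/T-d^2T^2\omega .$$
Given $\zeta>0$, choose $d$, then $T$, then $\omega$ so that this is at least $e^{-\lambda}-\zeta$ for all $\lambda\le3$. Taking $\lambda\le1$ proves the bounds for $k$-median and $k$-means.

For facility location, give every facility the opening cost $\varphi n/k$, where $\varphi=2e^{-\alpha^*}=\alpha^*-1$. A sufficiently close rational value serves equally well. If the game has value 1, there is a solution with $k$ facilities and cost $(\varphi+1)n=\alpha^*n$.

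Otherwise, a solution with $\lambda\le3$ costs at least $(\varphi\lambda+1+2e^{-\lambda}-2\zeta)n$. This expression is smallest at $\lambda=\alpha^*$, where it equals $((\alpha^*)^2-2\zeta)n$. A solution with $\lambda>3$ costs at least $(3\varphi+1)n>(\alpha^*)^2n$. The ratio between the two cases tends to $\alpha^*$ as $\zeta\to0$. ∎

## 5 Final remarks

Under Gap-ETH, hard capacities do not change the FPT approximation thresholds of metric facility location, $k$-median and $k$-means with unit demands. The algorithms run in polynomial time when $k=O((\log N)^{1/4})$.

The proof of Theorem 2 reproduces the cluster sizes of the benchmark exactly. The theorem therefore extends to a common lower bound on the loads. It also extends to universal facility location, where facility $i$ has a nondecreasing cost $f_i(\cdot)$ as a function of its load, with $f_i(0)=0$. There we let $\hat f_t$ approximate $f_{o_t}(n_t)$, and take the capacity of a candidate in $F_t$ to be the largest load it can serve at cost at most $\hat f_t$.

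Several questions remain. Our running time is polynomial in the total demand, and we do not know an FPT algorithm with the same ratios for demands written in binary. The exponent $k^4$ can probably be reduced. The main question is whether the CFLP has a polynomial-time $(\alpha^*+\epsilon)$-approximation. By Corollary 2, any stronger hardness result must rely on instances in which the optimal solutions open many facilities.
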